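# Bang-Bang Property and Uniqueness for Minimum-Time Control of Confined Diffusions Under Arbitrary Mean Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**: We minimize the first time at which a controlled diffusion satisfies a family of mean constraints. The family is arbitrary and may prescribe the whole law of the state. The noise is additive, and the control acts on the drift in every direction with values in a compact convex set. The state lies on a torus, or in $\mathbb R^m$ under a potential of regular superquadratic growth. For every reachable closed target, we prove that an optimal control exists and that all optimal controls take values in the boundary of the control set. For a strictly convex control set and a convex target, the optimal control is a unique feedback. The main tool is an observability inequality from measurable space-time sets for parabolic equations with a bounded measurable, time-dependent drift term. For globally Lipschitz drifts on $\mathbb R^m$ and a deterministic initial state, the bang-bang property fails for some target laws.

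**Keywords**: minimum time; mean constraints; bang-bang property; observability

**MSC2020**: 93E20; 49K30; 93B07

## 1 Introduction

The bang-bang property says that the fastest way to reach a target uses the full strength of the control at almost every time. For normal linear systems it is classical, and it implies uniqueness of the optimal control [11]. For nonlinear deterministic systems it can fail along singular arcs.

A stochastic minimum-time problem with a deterministic terminal time was introduced by Yang [20], who defined
$$\tau^u=\inf\{t:\mathbb E[\Phi(X^u(t))]\le 0\}\wedge T.$$
In [21], the constraint was generalized in order to capture more statistical information on the state. That paper gives a maximum principle under a transversal crossing condition, and a bang-bang theorem when the state and the mean of the target obey linear equations. In the linear case only the means of the state and the control matter, and the switching function is a deterministic analytic function of time. Minimum-time problems with a prescribed terminal state are studied in [19].

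We ask whether the bang-bang property survives when the dynamics are nonlinear and any amount of statistical information is prescribed:
$$\tau^u=\inf\{t\ge0:\mathbb E[\Phi_\alpha(X^u(t))]\le0\ \text{ for all }\alpha\}.\tag{1.1}$$
This includes exact steering to a given law. Controllability of the Fokker–Planck equation is treated in [4, 5], and optimal control under a constraint on the law in [3]. We are not aware of an earlier bang-bang or uniqueness theorem for exact steering of a law by a bounded drift. With infinitely many constraints, the reachable set need not have a supporting hyperplane at the optimal law, so one cannot start from a maximum principle.

For linear evolution equations, Fattorini [8] avoided the maximum principle by converting unused control into saved time. Mizel and Seidman [14] and Wang [18] connected this idea with observability from measurable sets. In our problem the observation set is an arbitrary measurable subset of space-time. The adjoint equation contains a feedback control as a coefficient, so its drift is time-dependent and merely bounded. The inequalities known to us do not allow both features. Phung and Wang [15] allow such a drift but observe on an open set in space. Measurable sets in space are treated in [1, 7] for analytic coefficients and in [2] for time-independent ones.

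We obtain the following results for additive noise and a control that acts on the drift in every direction.

(i). On a torus, or under a superquadratic potential satisfying Assumption 2.2, every time-optimal control for every closed target takes values in the boundary of the control set. If the control set is strictly convex and the target is convex, the optimal control is unique. No crossing condition or analyticity is needed.

(ii). In the same two settings, we prove observability of the gradient from any space-time set of positive measure, uniformly over drift perturbations with a given bound.

(iii). The growth condition is sharp among powers. For a Lipschitz drift on $\mathbb R^m$ and a deterministic initial state, there is a horizon at which every control is time-optimal for its own terminal law.

The proof of (ii) uses Poon's frequency function [16] and the idea of Logunov and Malinnikova [12], from elliptic equations, that the doubling index halves on a fixed portion of each cube. The new step is a parabolic halving lemma for the gradient, on boxes whose shape depends on the frequency (Lemma 3.4). The final summation is a variant of the telescoping method of [13, 15].

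Section 2 formulates the problem and states the theorems. Section 3 proves the observability inequality. Section 4 deals with existence, and Section 5 with the bang-bang property and uniqueness. Section 6 gives applications, and Section 7 concludes.

## 2 Formulation

Let $W$ be an $m$-dimensional Brownian motion and $\mu_0$ a probability measure. The state equation is
$$dX^u(t)=\big[-\nabla\Gamma(X^u(t))+b(X^u(t))+B(X^u(t))u(t)\big]dt+\sqrt2\,dW(t),\qquad X^u(0)\sim\mu_0 .\tag{2.1}$$
An admissible control is a progressively measurable $U$-valued process on any filtered probability space carrying $W$ and $X^u(0)$. Thus randomization is allowed.

**Assumption 2.1.** The set $U\subset\mathbb R^k$ is compact and convex with nonempty interior. The functions $b:\mathbb R^m\to\mathbb R^m$ and $B:\mathbb R^m\to\mathbb R^{m\times k}$ are bounded and Lipschitz, and $B(x)$ has rank $m$ for almost every $x$.

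**Assumption 2.2.** Either $\Gamma=0$, or $0\le\Gamma\in C^2(\mathbb R^m)$ and there are $p\ge1$ and $c,C>0$ such that, for large $|x|$,
$$\Gamma\ge c|x|^{p+1},\qquad |\nabla\Gamma|\ge c|x|^p,\qquad |D^2\Gamma|\le C|x|^{p-1},\qquad x\cdot\nabla|\nabla\Gamma|^2\ge0 .$$

**Assumption 2.3.** One of the following holds.

(C). The second alternative of Assumption 2.2 holds with $p>1$.

(P). $\Gamma=0$, the functions $b,B$ are $\mathbb Z^m$-periodic, and the state is taken modulo $\mathbb Z^m$.

Case (C) includes every nonnegative polynomial of degree at least four whose leading homogeneous part is positive away from the origin. The state space $\mathbb S$ is $\mathbb R^m/\mathbb Z^m$ in case (P), and $\mathbb R^m$ otherwise.

A *target* is a weakly closed set $\mathcal C$ of probability measures on $\mathbb S$. Writing $\mathcal L$ for the law, we set
$$\tau^u=\inf\{t\ge0:\mathcal L(X^u(t))\in\mathcal C\},\qquad \tau^*=\inf_u\tau^u .\tag{2.2}$$
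If the functions $\Phi_\alpha$ in (1.1) are continuous and bounded below, they define a convex target. A single law is also a convex target. We call $U$ strictly convex if $\partial U$ contains no segment, as for an interval or a ball.

**Theorem 2.4.** *Let Assumptions 2.1–2.3 hold, and let $\mathcal C$ be a target with $\mu_0\notin\mathcal C$ and $\tau^*<\infty$.*

*(i). An optimal control exists, and $\tau^*>0$.*

*(ii). Every optimal control satisfies $\bar u(t)\in\partial U$ for a.e. $t\in[0,\tau^*]$, $P$-a.s.*

*(iii). If $U$ is strictly convex, every optimal control is a feedback $\bar u(t)=\hat u(t,X^{\bar u}(t))$ on $[0,\tau^*]$, and is adapted there to $X^{\bar u}(0)$ and $W$. If $\mathcal C$ is also convex, all optimal controls have the same feedback $\hat u$, up to a Lebesgue null set.*

Given $M\ge0$, a *solution* of
$$|\partial_tV-\Delta V+\nabla\Gamma\cdot\nabla V|\le M|\nabla V|\quad\text{in }(0,T]\times\mathbb S\tag{2.3}$$
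is a bounded function that belongs to $W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$ and satisfies (2.3) almost everywhere.

**Theorem 2.5.** *Let Assumptions 2.2 and 2.3 hold, and let $E\subset(0,T)\times\mathbb S$ have positive measure. There is $C=C(m,\Gamma,M,E)$ such that every solution of (2.3) satisfies*
$$\operatorname*{osc}_{\mathbb S}V(T,\cdot)\le C\int_E|\nabla V|\,dx\,dt .\tag{2.4}$$

The last theorem shows what happens without Assumption 2.3.

**Theorem 2.6.** *Let Assumption 2.1 hold and let $\mathbb S=\mathbb R^m$.*

*(i). Suppose that $\nabla\Gamma$ is globally Lipschitz and $\mu_0$ is a point mass. There is $T>0$ such that every control $u$ is optimal for the target $\{\mathcal L(X^u(T))\}$, with $\tau^*=T$.*

*(ii). Under Assumption 2.2, Theorem 2.4 remains true without Assumption 2.3 for the targets $\{\mu:\int\Phi\,d\mu\in K\}$, where $\Phi:\mathbb R^m\to\mathbb R^d$ is bounded and smooth and $K\subset\mathbb R^d$ is closed.*

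**Remark 2.7.** On the two-dimensional torus, take $b=0$ and a reachable target that involves only the first coordinate. If $B=I$ and $U=[-1,1]^2$, the second component of an optimal control is arbitrary. If $B=(0,1)^\top$ and $U=[-1,1]$, all controls are optimal. So neither strict convexity in Theorem 2.4(iii) nor the rank condition can simply be dropped.

## 3 Observability from measurable sets

In this section Assumption 2.2 holds and $V$ is a solution of (2.3). In case (P) we regard $V$ as a periodic function on $\mathbb R^m$. We can write
$$\partial_tV-\Delta V+\nabla\Gamma\cdot\nabla V=\beta\cdot\nabla V,\qquad |\beta|\le M .$$
The radius $R\ge1$ is arbitrary. Constants may depend on $m,M,\Gamma,R$, but never on $V$. Put $\gamma=(p+1)/(p-1)$ in case (C) and $\gamma=1$ in case (P).

We start with a Lyapunov estimate of the kind used for ultracontractivity [9].

**Lemma 3.1.** *Let $dX=(-\nabla\Gamma(X)+\beta(s))ds+\sqrt2\,dW$, where $\beta$ is any progressively measurable process with $|\beta|\le M$. Then $X$ does not explode, and for a fixed initial law the path laws form a tight family. In case (C), for every starting point,*
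$$P(|X(s)|>r)\le\exp(Cs^{-\gamma}-cr^{p+1}),\qquad 0<s\le1 .\tag{3.1}$$

**Proof.** The case $\Gamma=0$ is clear. Otherwise let $\psi=e^{\lambda\Gamma}$ with $0<\lambda<1$. The drift of $\psi(X)$ is
$$\lambda\psi\big(\Delta\Gamma-(1-\lambda)|\nabla\Gamma|^2+\beta\cdot\nabla\Gamma\big)\le C-c\,\psi(\log\psi)^{2p/(p+1)} .$$
The upper bound $C$ gives nonexplosion and tightness.

In case (C) take $\lambda=1/4$. The bound for $\lambda=3/4$ shows that the stochastic integral in Itô's formula is a martingale. By Jensen's inequality, $y(s)=\log\mathbb E[\psi(X(s))]$ satisfies $y'\le C-cy^{1+1/\gamma}$. Hence $y(s)\le Cs^{-\gamma}$, whatever $y(0)$ is. Markov's inequality gives (3.1). ∎

Let $X$ start from $x$ with drift $-\nabla\Gamma(X(s))+\beta(t-s,X(s))$; it exists by Girsanov's theorem. The Itô–Krylov formula gives
$$V(t,x)=\mathbb E[V(t-s,X(s))].\tag{3.2}$$
Thus $\sup V(t,\cdot)$ is nonincreasing and $\inf V(t,\cdot)$ is nondecreasing. We write $\omega(t)=\operatorname{osc}V(t,\cdot)$.

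### 3.1 The frequency function

Let $G_s(y)=(4\pi s)^{-m/2}e^{-|y|^2/4s}$ and $Q=1+|\nabla\Gamma|^2/4$. For $z=(t,x)$, $0<s<t\wedge1$ and $\ell\in\mathbb R$, set
$$w(s,y)=(V(t-s,y)-\ell)e^{-\Gamma(y)/2},$$
$$H_\ell(z,s)=\int w^2G_s(y-x)\,dy,\qquad \mathcal E=\int(|\nabla w|^2+Qw^2)G_s(y-x)\,dy,\qquad N_\ell(z,s)=\frac{s\mathcal E}{H_\ell}.$$
By continuity we put $H_\ell(z,0)=(V(z)-\ell)^2e^{-\Gamma(x)}$. The next lemma is Poon's computation with a potential.

**Lemma 3.2.** *For all $x$ and $0\le s'\le s$,*
$$H_\ell(z,s')\le CH_\ell(z,s).\tag{3.3}$$
*If $|x|\le R$, then wherever $H_\ell>0$,*
$$\frac{N_\ell}s-C\le\partial_s\log H_\ell\le\frac{3N_\ell}s+C,\qquad \partial_sN_\ell\ge-C(N_\ell+1).\tag{3.4}$$

**Proof.** We have $\partial_sw=-\Delta w+Qw-F$, where
$$F=(1+\tfrac12\Delta\Gamma)w+\beta\cdot(\nabla w+\tfrac12w\nabla\Gamma).$$
Norms and scalar products are those of $L^2(G_s(y-x)dy)$. Assumption 2.2 gives $\|F\|^2\le C\mathcal E$. The operator
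$$\mathcal A=-\Delta+\frac{y-x}{2s}\cdot\nabla+Q$$
is symmetric, and $\langle\mathcal Aw,w\rangle=\mathcal E$. By interior estimates, the local Sobolev norms of $V$ grow at most polynomially in $y$, which justifies the calculations below.

Substitute $y=x+\sqrt s\,\xi$. At fixed $\xi$, the derivative of $w$ in $s$ is $\mathcal Aw-F$. Hence
$$H_\ell'=2\langle w,\mathcal Aw-F\rangle,\qquad (s\mathcal E)'=2s\langle\mathcal Aw,\mathcal Aw-F\rangle+\big\langle(Q+\tfrac12(y-x)\cdot\nabla Q)w,w\big\rangle .$$
Since $2|\langle w,F\rangle|\le\mathcal E+CH_\ell$, we obtain (3.3) and the first part of (3.4).

For $|x|\le R$, Assumption 2.2 gives $Q+\frac12(y-x)\cdot\nabla Q\ge-C$. The function $\phi=\mathcal Aw-(\mathcal E/H_\ell)w$ is orthogonal to $w$. Therefore
$$N_\ell'\ge\frac{2s}{H_\ell}\big(\|\phi\|^2-\langle\phi,F\rangle\big)-C\ge-\frac{s\|F\|^2}{2H_\ell}-C\ge-C(N_\ell+1).\qquad∎$$

In Lemmas 3.3–3.5 we assume that $V(t,\cdot)$ is nonconstant at the times considered. To obtain information on the gradient, we optimize over the level $\ell$:
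$$H(z,s)=\min_\ell H_\ell(z,s)>0,\qquad \mathcal N(z,s)=1+\sup_\ell\,\sup_{0<s'\le s}N_\ell(z,s').$$
The function $\mathcal N$ is nondecreasing in $s$. We shall also use the elementary inequality
$$G_{s'}(y-x')\le(s/s')^{m/2}\exp\Big(\frac{|x-x'|^2}{4(s-s')}\Big)G_s(y-x),\qquad 0<s'<s.\tag{3.5}$$

**Lemma 3.3.** *Let $z=(t,x)$ and $z'=(t',x')$, with $|x|,|x'|\le R$, and let $n\ge1$.*

*(i). If $\mathcal N(z,s)\le n$, then $H(z,s)\le C(s/s')^{3n}H(z,s')$ for $0<s'\le s$.*

*(ii). If $H(z,2s)\le e^nH(z,s)$, then $\mathcal N(z,s)\le Cn$.*

*(iii). If $s/8\le t-t'\le3s/4$ and $0\le s'\le s/4$, then*
$$H_\ell(z',s')\le Ce^{2|x-x'|^2/s}H_\ell(z,s).\tag{3.6}$$
*This inequality holds without any restriction on $x,x'$. If $s/8\le t-t'\le s/2$, then*
$$s|\nabla V(z')|^2\le Ce^{4|x-x'|^2/s}H(z,s).\tag{3.7}$$

*(iv). If $\mathcal N(z,s)\le n$, there is $y$ with $|y-x|\le\kappa\sqrt{ns}$ and $ns|\nabla V(t-s,y)|^2\ge cH(z,s)$. Here $\kappa^2=32+8m$.*

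**Proof.** For (i), integrate (3.4) with the level that is optimal at the scale $s'$.

For (ii), note that (3.3) gives $(V(z)-\ell)^2\le CH_\ell(z,s)$ for every $\ell$, including the optimal one. By the triangle inequality, $H_\ell(z,s)$ is therefore comparable to $H(z,s)+(V(z)-\ell)^2$. It follows that $H_\ell(z,2s)\le Ce^nH_\ell(z,s)$ for all $\ell$. The first part of (3.4) gives $N_\ell\le Cn$ at some scale in $[s,2s]$. The second part extends this bound to all smaller scales.

For (3.6), use (3.3) to increase $s'$ to $s-(t-t')$, and apply (3.5). Taking $s'=0$ and the optimal $\ell$ then bounds $V-\ell$ on the cylinder $[t'-s/4,t']\times\{|y-x'|\le\sqrt s/2\}$. The drift is bounded there, so the interior gradient estimate [10] gives (3.7).

For (iv), take $\ell=V(t-s,x)$. Integration by parts gives the Gaussian Hardy inequality, used in the same way in [6]:
$$\int|y-x|^2w^2G_s\,dy\le16s^2\int|\nabla w|^2G_s\,dy+4msH_\ell\le\tfrac12\kappa^2nsH_\ell .$$
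So at least half of $H_\ell$ comes from the ball $|y-x|\le\kappa\sqrt{ns}$. At some point of this ball, $(V(t-s,y)-V(t-s,x))^2\ge H(z,s)/2$. The mean value theorem completes the proof. ∎

### 3.2 The set where the gradient is small

At frequency $n$ and time scale $s$, the relevant length is $\sqrt{ns}$. Accordingly, we define
$$\Pi_n(z,s)=\{(t',x'):|t'-t|\le s,\ |x'-x|_\infty\le(\kappa+2)\sqrt{ns}\}.$$

**Lemma 3.4.** *There are $n_*\ge2$ and $\rho\in(0,1)$ with the following property. If $|x|\le R$, $\mathcal N(z,s)\le n$ and $ns\le1$, then $\Pi_n(z,s)$ contains a box $\Pi_n(z^\circ,\rho s)$ whose points $z'$ all satisfy*
$$\mathcal N(z',\rho s)\le n/2\quad\text{if }n>n_*,\qquad\qquad s|\nabla V(z')|^2\ge\rho H(z',s/4)\quad\text{if }n\le n_* .$$

**Proof.** Since $ns\le1$, all centres used below lie within a fixed distance of $x$. We apply Lemma 3.3 with a correspondingly larger radius. Normalize $H(z,s)=1$. Let $K\ge4$ be an integer to be chosen; the constants $C$ do not depend on $K$.

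*Step 1: a point where the gradient is almost maximal.* For $0\le j\le K$, put
$$D_j=\Big\{(t',x'):\big|t'-(t-\tfrac s4)\big|\le\frac{js}{8K},\ |x'-x|\le\big(\kappa+\tfrac jK\big)\sqrt{ns}\Big\},\qquad g_j=\max_{D_j}s|\nabla V|^2 .$$
Lemma 3.3(iv) at the scale $s/4$, together with (i), gives $g_0\ge e^{-Cn}$. By (3.7), $g_K\le e^{Cn}$. Hence there is $j<K$ with
$$g_{j+1}\le e^{Cn/K}g_j .\tag{3.8}$$
Let $g_j$ be attained at $(t^*,x^*)\in D_j$, and put $\sigma=s/K^3$. Consider any $z'=(t',x')$ with
$$\sigma/8\le t'-t^*\le\sigma/2,\qquad |x'-x^*|\le\sqrt{n\sigma/K}.\tag{3.9}$$
Applying (3.7) with centre $z'$ and scale $\sigma$, we get
$$K^{-3}g_j\le Ce^{Cn/K}H(z',\sigma).\tag{3.10}$$

*Step 2: an upper bound at the scale $2\sigma$.* Let $t''=t'-2\sigma$ and $\ell=V(t'',x')$. We split the integral $H_\ell(z',2\sigma)$ at $|y-x'|=\sqrt{ns}/(2K)$.

In the inner region $(t'',y)\in D_{j+1}$, so $(V(t'',y)-\ell)^2\le g_{j+1}|y-x'|^2/s$. This region contributes at most $4mK^{-3}g_{j+1}$.

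We have $s/8\le t-t''\le3s/8$. In the outer region, (3.5) therefore gives
$$G_{2\sigma}(y-x')\le2^{m/2}e^{-Kn/64}G_{4\sigma}(y-x')\le K^{3m/2}e^{Cn-Kn/64}G_{t-t''}(y-x).$$
Let $\ell_*$ be the optimal level for $H(z,s)$. By (3.6), $(\ell-\ell_*)^2\le e^{Cn}$. Hence $H_\ell(z,t-t'')\le CH_\ell(z,s)\le e^{Cn}$, and the outer region contributes at most $K^{3m/2}e^{Cn-Kn/64}$. Since $g_j\ge e^{-Cn}$, this is at most $K^{-3}g_j$ for all $n\ge1$ once $K$ is large.

*Step 3: conclusion.* Combining Step 2 with (3.8) and (3.10), we find
$$H(z',2\sigma)\le Ce^{Cn/K}H(z',\sigma).$$
By Lemma 3.3(ii), $\mathcal N(z',\sigma)\le C(1+n/K)$. Fix $K$ and $n_*$ so that this is at most $n/2$ for $n>n_*$. The region (3.9) lies in $\Pi_n(z,s)$. It contains a box $\Pi_n(z^\circ,\rho s)$ if $\rho\le K^{-3}$ is small enough. This proves the first case.

Let $n\le n_*$. Then $s|\nabla V|^2\ge c$ at a point $z^\circ\in D_0$. By (3.6), $|V-\ell_*|\le C$ in a parabolic neighbourhood of $z^\circ$ of radius $\sqrt s/4$. The interior Hölder estimate for the gradient [10] gives $s|\nabla V|^2\ge c/2$ on $\Pi_n(z^\circ,\rho s)$ for small $\rho$. On this box $H(\cdot,s/4)\le C$, again by (3.6). Decreasing $\rho$ proves the second case. ∎

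**Lemma 3.5.** *There is $a>0$ with the following property. Let $n>n_*$, let $J\subset(1/n,T]$ be an interval with $|J|\ge1/n$, and let $D=J\times\{|x|\le R\}$. If $\mathcal N(z,1/n)\le n$ on $D$, then*
$$|\nabla V(z)|^2\ge e^{-Cn\log^2n}H(z,1/n)$$
*for all $z\in D$ outside a set of measure at most $Cn^{-a}|J|$.*

**Proof.** Put $n_i=2^{-i}n$ and $s_i=n^{-1}(\rho/n)^i$. Let $I\le C\log n$ be the first index with $n_I\le n_*$. Define
$$Z_i=\{z\in D:\mathcal N(z,s_i)\le n_i,\ \mathcal N(z,s_{i+1})>n_{i+1}\},\qquad i<I,$$
$$Z_I=\{z\in D:\mathcal N(z,s_I)\le n_I,\ s|\nabla V(z)|^2<\rho H(z,s/4)\text{ for all }s\in[s_I/n,s_I]\}.$$
Lemma 3.4 shows that these sets are porous: if $z\in Z_i$ and $s_i/n\le s\le s_i$, then $\Pi_{n_i}(z,s)$ contains a box $\Pi_{n_i}(z^\circ,\rho s)$ that misses $Z_i$.

Fix $i$, and cover $D$ by a grid of boxes $\Pi_{n_i}(\cdot,s_i)$. Their total measure is at most $C|J|$. Fix an odd integer $L$ with $L^2\ge64/\rho$. Each box of scale $s$ splits into $L^{m+2}$ children of scale $s/L^2$.

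If $16s_i/n\le s\le s_i$, at least one child misses $Z_i$. Indeed, either the central child misses $Z_i$, or it contains a point $z\in Z_i$. In the second case $\Pi_{n_i}(z,s/16)$ lies in the parent. It contains a box of scale $\rho s/16$ that misses $Z_i$, and that box contains a child.

We can repeat the subdivision at least $\log n/(2\log L)-C$ times. Each time, the measure of the cover of $Z_i$ is multiplied by at most $1-L^{-m-2}$. So $Z_i$ has outer measure at most $Cn^{-2a}|J|$ for some $a>0$, and the union of the $Z_i$ has outer measure at most $Cn^{-a}|J|$.

If $z$ lies in no $Z_i$, induction gives $\mathcal N(z,s_I)\le n_I$. Then $|\nabla V(z)|^2\ge\rho H(z,s/4)$ for some $s\in[s_I/n,s_I]$. Since $\log(1/s)\le C\log^2n$, Lemma 3.3(i) finishes the proof. ∎

**Corollary 3.6.** *Under Assumption 2.2, a nonconstant solution of (2.3) satisfies $\nabla V\ne0$ almost everywhere.*

**Proof.** Suppose that $V(t,\cdot)\equiv\ell$ for some $t<T$. By (3.2), the same holds at later times. By (3.4), a function $H_\ell(z,\cdot)$ that is positive at one scale is positive at all smaller positive scales. Using centres slightly later than $t$ and iterating, we get $V\equiv\ell$ at earlier times too.

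So $V(t,\cdot)$ is nonconstant for all $t<T$, and $H$ is positive and continuous. Let $J\subset(0,T)$ be a compact interval. By Lemma 3.3(ii), $\mathcal N(\cdot,s)$ is bounded on $D$ for a fixed small $s$. Now let $n\to\infty$ in Lemma 3.5. ∎

### 3.3 Proof of Theorem 2.5

The next lemma is where Assumption 2.3 enters.

**Lemma 3.7.** *Let Assumption 2.3 hold and let $\varepsilon>0$. Suppose that $0<t_1<t_2\le T$, that $\delta=t_2-t_1\le1/2$, and that $E'\subset(t_1,t_2)\times\{|x|\le R\}$ has measure at least $\varepsilon\delta$. Then, for every $n\ge\delta^{-\gamma}$,*
$$\omega(t_2)\le e^{-n}\omega(t_1)+e^{Cn\log^2n}\int_{E'}|\nabla V|,\tag{3.11}$$
*where $C$ also depends on $\varepsilon$.*

**Proof.** We may assume that $\omega(t_1)=1$ and $\omega(t_2)>e^{-n}$. Put $s=c_0\delta$ and $J=[t_1+2s,t_2]$. We choose $c_0\le1/4$, depending on $\varepsilon$ and $R$, so that the part of $E'$ with times outside $J$ has measure at most $\varepsilon\delta/4$.

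Let $z=(t,x)$ with $t\in J$ and $|x|\le R$. The optimal level $\ell$ for $H(z,s)$ is an average of $V(t-s,\cdot)$. Hence $|V-\ell|\le1$ after time $t_1$, while $\sup|V(t,\cdot)-\ell|\ge e^{-n}/2$. By (3.2), there is $y$ with
$$|V(t-s/2,y)-\ell|\ge e^{-n}/4 .$$
In case (P) we can take $|y|\le C$. In case (C), (3.1) and $s^{-\gamma}\le Cn$ allow us to take $|y|^{p+1}\le Cn$. In both cases
$$\Gamma(y)+|x-y|^2/s\le Cn.$$
For case (C) this uses $1/s\le Cn^{1/\gamma}$ and $2/(p+1)+1/\gamma=1$.

Now (3.6) with $s'=0$ gives $H(z,s)\ge e^{-Cn}$. Since $H(z,2s)\le1$, Lemma 3.3(ii) gives $\mathcal N(z,s)\le\bar n:=C_1n$. Take $C_1$ so large that $\bar n>n_*$, that $1/\bar n\le s$, and that the exceptional set in Lemma 3.5 for $\bar n$ has measure at most $\varepsilon\delta/4$.

By Lemma 3.3(i), $H(z,1/\bar n)\ge e^{-Cn\log n}$. Lemma 3.5 then gives $|\nabla V|\ge e^{-Cn\log^2n}$ on a subset of $E'$ of measure at least $\varepsilon\delta/2\ge\varepsilon/(2n)$. Since $\omega(t_2)\le1$, (3.11) follows. ∎

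**Proof of Theorem 2.5.** After shrinking $E$, we may assume that $E\subset(0,T)\times\{|x|\le R\}$. Choose $\varepsilon>0$ so that the set $\Theta$ of times at which the section of $E$ has measure at least $2\varepsilon$ is not null. Let $t_*\in(0,T)$ be a density point of $\Theta$.

For small $h>0$, the set $\Theta$ fills at least three quarters of each interval $(t_*+2^{-i-1}h,\,t_*+2^{-i}h)$, $i\ge0$. Cut the $i$-th interval into $2^{i+1}$ equal parts. At least $2^i$ of them are at least half filled by $\Theta$, and we keep exactly $2^i$ of those. Enumerate all retained intervals from right to left as $J_1,J_2,\dots$. Then $|J_j|\ge h/(4j^2)$.

Let $\omega_j$ be the value of $\omega$ at the right endpoint of $J_j$, and let $n_j=(4j^2/h)^\gamma$. Since $\omega$ is nonincreasing, Lemma 3.7 gives
$$\omega_j\le e^{-n_j}\omega_{j+1}+e^{Cn_j\log^2n_j}\int_E|\nabla V|.$$
The sequence $\omega_j$ is bounded, so iteration yields
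$$\omega(T)\le\omega_1\le\sum_{j\ge1}\exp\Big(Cn_j\log^2n_j-\sum_{i<j}n_i\Big)\int_E|\nabla V|.$$
The first term in the exponent has order $j^{2\gamma}\log^2j$, and the second has order $j^{2\gamma+1}$. The series converges, and its sum does not depend on $V$. ∎

## 4 Existence of optimal controls

Only Assumptions 2.1 and 2.2 are used in this section. Let $\mathcal R(\mu,t)$ be the set of laws of $X^u(t)$ when the initial law is $\mu$.

**Lemma 4.1.** *For a fixed initial law, the path laws of the controlled processes form a convex, weakly compact set. In particular, $\mathcal R(\mu,t)$ is convex and weakly compact.*

**Proof.** A random choice between two controls at time zero gives convexity.

Put $\Xi(t)=\int_0^tu(s)ds$. By Lemma 3.1, the laws of $(X^u,W,\Xi)$ are tight. In a weak limit, $W$ is a Brownian motion for the filtration of the triple. Also $\Xi$ is Lipschitz with $\Xi'\in U$, because $U$ is compact and convex. Equation (2.1), written with the term $\int B(X)d\Xi$, is preserved under locally uniform convergence of such paths. So the limit is admissible. ∎

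**Proof of Theorem 2.4(i).** Take controls $u_n$ with $\tau^{u_n}\to\tau^*$. Since $\mathcal C$ is closed, $\mathcal L(X^{u_n}(\tau^{u_n}))\in\mathcal C$. Along a subsequence, the path laws converge to that of some $X^{\bar u}$, and then $\mathcal L(X^{\bar u}(\tau^*))\in\mathcal C$. Thus $\bar u$ is optimal. As $\mu_0\notin\mathcal C$, we have $\tau^*>0$. ∎

We also need the classical verification identity. Put $\mathfrak h(x,\xi)=\min_{v\in U}B(x)v\cdot\xi$.

**Lemma 4.2.** *For bounded smooth $\Phi:\mathbb S\to\mathbb R$, there is a bounded function $V\in C([0,T]\times\mathbb S)\cap C^{1,2}([0,T)\times\mathbb S)$ with*
$$\partial_tV+\Delta V+(b-\nabla\Gamma)\cdot\nabla V+\mathfrak h(x,\nabla V)=0,\qquad V(T,\cdot)=\Phi .\tag{4.1}$$
*For every control and $0\le\delta<T$,*
$$\mathbb E[\Phi(X^u(T))]=\mathbb E[V(\delta,X^u(\delta))]+\mathbb E\int_\delta^T\big[Bu(t)\cdot\nabla V-\mathfrak h(\cdot,\nabla V)\big](t,X^u(t))\,dt .\tag{4.2}$$
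*Moreover, for every law $\mu$,*
$$\int V(\delta,\cdot)\,d\mu=\min\Big\{\int\Phi\,d\mu':\mu'\in\mathcal R(\mu,T-\delta)\Big\}.\tag{4.3}$$

**Proof.** The nonlinearity is Lipschitz in the gradient and satisfies $|\mathfrak h(x,\xi)|\le C|\xi|$. So (4.1) is solvable on the torus, and on each ball with lateral data $\Phi$ [10]. The maximum principle bounds these solutions by $\sup|\Phi|$. Local $W^{1,2}_q$ estimates, valid up to $t=T$, allow us to let the radius tend to infinity. Schauder estimates give the stated regularity.

The integrand in (4.2) is nonnegative and $V$ is bounded, so (4.2) follows from Itô's formula by localization. A Borel minimizer in the definition of $\mathfrak h(x,\nabla V)$ gives an admissible feedback by Girsanov's theorem. For this feedback the integrand vanishes. Since (2.1) is autonomous, (4.3) follows. ∎

The function $V(T-t,x)$ solves (2.3) with $M=\sup|b|+\sup_{x,\,v\in U}|B(x)v|$. This constant does not depend on $\Phi$.

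## 5 Time-optimal control problem

### 5.1 Arbitrary targets

Given a control $u$, let $\hat u(t,x)$ be a jointly Borel version of $\mathbb E[u(t)\mid X^u(t)=x]$. For $t>0$, the law of $X^u(t)$ is equivalent to Lebesgue measure, by Girsanov's theorem. So $\hat u$ is defined almost everywhere.

The following lemma says that any unused control can be exchanged for time, without changing the terminal law.

**Lemma 5.1.** *Let Assumptions 2.1–2.3 hold. Suppose that $\hat u\in\operatorname{int}U$ on a subset of $(0,T)\times\mathbb S$ of positive measure, and put $\nu=\mathcal L(X^u(T))$. Then there are $\delta_0>0$ and a weak neighbourhood $\mathcal O$ of $\mu_0$ such that*
$$\nu\in\mathcal R(\mu,T-\delta)\qquad\text{for all }\mu\in\mathcal O,\ 0\le\delta\le\delta_0 .$$

**Proof.** We can find $\varepsilon,t_0>0$ and a bounded set $E\subset(2t_0,T)\times\mathbb S$ of positive measure such that, for $(t,x)\in E$:

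- the closed ball of radius $\varepsilon$ about $\hat u(t,x)$ lies in $U$;
- $|B(x)^\top\xi|\ge\varepsilon|\xi|$ for all $\xi$;
- the density of $X^u(t)$ at $x$ is at least $\varepsilon$.

After conditioning on $X^u(t)$, the last term of (4.2) is then at least $\varepsilon^3\int_E|\nabla V|$ whenever $\delta\le t_0$.

Suppose that the conclusion fails. Then there are $\mu_n\to\mu_0$ and $\delta_n\to0$, with $\delta_n\le t_0$, such that $\nu\notin\mathcal R(\mu_n,T-\delta_n)$. This reachable set is convex, and it is compact in the Hausdorff topology defined by testing against $C_c^\infty(\mathbb S)$. So there is $\Phi_n\in C_c^\infty(\mathbb S)$ whose integral against $\nu$ is strictly less than its minimum over the reachable set. Let $V_n$ be the corresponding solution of (4.1). By (4.2) and (4.3),
$$\varepsilon^3\int_E|\nabla V_n|<\int V_n(\delta_n,\cdot)\,d\mu_n-\mathbb E[V_n(\delta_n,X^u(\delta_n))].\tag{5.1}$$

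The right side is positive, so $V_n(2t_0,\cdot)$ is nonconstant by (3.2). Both the equation in (4.1) and inequality (5.1) are preserved when we add a constant to $V_n$ or multiply it by a positive number. We may therefore assume that $V_n(2t_0,\cdot)$ has infimum $0$ and supremum $1$. Theorem 2.5, applied in reversed time, bounds the left side of (5.1) below by a positive constant independent of $n$.

On the other hand, $0\le V_n\le1$ on $[0,2t_0]\times\mathbb S$. By the interior gradient estimate, the functions $V_n(\delta_n,\cdot)$ are locally Lipschitz, uniformly in $n$. Both $\mu_n$ and $\mathcal L(X^u(\delta_n))$ converge weakly to $\mu_0$. So the right side of (5.1) tends to zero, a contradiction. ∎

**Proof of Theorem 2.4(ii) and (iii).** Let $\bar u$ be optimal, and let $\hat u$ be its conditional mean. Its law at time $\tau^*$ belongs to $\mathcal C$, so this law cannot be reached earlier. Lemma 5.1 with $T=\tau^*$ and $\mu=\mu_0$ gives
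$$\hat u(t,x)\in\partial U\quad\text{for a.e. }(t,x)\in(0,\tau^*)\times\mathbb S.\tag{5.2}$$

The conditional law of $\bar u(t)$ given $X^{\bar u}(t)=x$ is carried by $U$ and has barycentre $\hat u(t,x)$. It is therefore carried by the intersection of $U$ with a supporting hyperplane at that point. This intersection lies in $\partial U$, which proves (ii).

If $U$ is strictly convex, the intersection is a single point, so $\bar u(t)=\hat u(t,X^{\bar u}(t))$. The closed-loop equation has additive noise and a locally bounded drift, and it does not explode. By Veretennikov's theorem [17] and localization, its solution is strong and pathwise unique. This gives the adaptedness.

Finally, let $\mathcal C$ be convex, and let two optimal controls have feedbacks $\hat u_1$ and $\hat u_2$. Choose between them by a fair coin at time zero. The resulting law at time $\tau^*$ lies in $\mathcal C$, so the mixed control is optimal. It is therefore a feedback $\hat u$. Conditioning on the coin gives $\hat u_1=\hat u=\hat u_2$ almost everywhere. ∎

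### 5.2 Drifts without superlinear confinement

**Proof of Theorem 2.6(i).** For a random vector $\xi$, put
$$\|\xi\|_*=\inf\{r>0:\mathbb E[e^{|\xi|^2/r^2}]<\infty\}.$$
By convexity this is a seminorm. It depends only on the law and vanishes on bounded random vectors.

Let $X^0$ solve (2.1) without the control term, with the same $W$. Gronwall's inequality gives $|X^u-X^0|\le C$ on $[0,1]$. Hence $\theta(t)=\|X^u(t)\|_*$ does not depend on $u$.

Gronwall's inequality also gives $\sup_{[0,1]}|X^0|\le C(1+\sup_{[0,1]}|W|)$, and $\|\sqrt2\,W(t)\|_*=2\sqrt t$. Consequently,
$$|\theta(t)-\theta(s)|\le2\sqrt{|t-s|}+C|t-s|,\qquad \theta(t)\ge2\sqrt t-Ct,\qquad\theta(0)=0 .$$
Let $T>0$ be the first time at which $\theta$ attains its maximum on $[0,1]$. Then $\theta(t)<\theta(T)$ for $t<T$. So no law reached at time $T$ can be reached earlier by any control. ∎

**Proof of Theorem 2.6(ii).** Existence was proved in Section 4, and it remains to prove (5.2). After removing redundant components, we may assume that $\lambda\cdot\Phi$ is nonconstant for every $\lambda\ne0$.

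Suppose that (5.2) fails, and choose $E$ as in Lemma 5.1 with $T=\tau^*$. For $\delta_n\downarrow0$, the point $\mathbb E[\Phi(X^{\bar u}(T))]$ lies outside the compact convex set
$$\Big\{\int\Phi\,d\mu:\mu\in\mathcal R(\mu_0,T-\delta_n)\Big\}.$$
Separation in $\mathbb R^d$ gives (5.1) with $\mu_n=\mu_0$ and terminal data $\lambda_n\cdot\Phi$, where $|\lambda_n|=1$. The functions $V_n$ are now uniformly bounded, so the right side of (5.1) tends to zero as before.

Along a subsequence, $\lambda_n\to\lambda$. By (4.3), $V_n$ converges uniformly to the solution $V$ with terminal datum $\lambda\cdot\Phi$. By interior estimates, the gradients converge locally uniformly. Fatou's lemma gives $\nabla V=0$ almost everywhere on $E$. Since $V$ is nonconstant, this contradicts Corollary 3.6. ∎

## 6 Application

Without control, the state approaches its equilibrium law asymptotically. An arbitrarily weak control brings it there exactly, and Theorem 2.4 describes the fastest way to do so. Related exact controllability results appear in [4, 5].

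**Corollary 6.1.** *Let Assumptions 2.1–2.3 hold, with $b=0$ and $U=\{|v|\le r\}$ for some $r>0$. Let $\nu$ be the probability measure proportional to $e^{-\Gamma}dx$ on $\mathbb S$. Every initial law $\mu_0\ne\nu$ can be steered exactly to $\nu$ in finite time. The time-optimal control is a unique feedback, and $|\hat u|=r$ almost everywhere.*

**Proof.** Apply Lemma 5.1 to the stationary process with $u=0$ and $T=1$. It gives a weak neighbourhood $\mathcal O$ of $\nu$ from which $\nu$ is reachable in unit time.

The uncontrolled diffusion has a positive transition density and invariant law $\nu$. Its law therefore converges to $\nu$ from any $\mu_0$, and enters $\mathcal O$ in finite time. Concatenating the two controls gives $\tau^*<\infty$, and Theorem 2.4 applies. ∎

**Example 6.2.** Let the surplus of a fund follow
$$dX^u(t)=[\alpha X^u(t)-X^u(t)^3+u(t)]dt+\sqrt2\,dW(t),$$
where $\alpha\in\mathbb R$ and the contribution rate $u(t)$ lies in $[u_{\min},u_{\max}]$, with $u_{\min}<u_{\max}$. The manager must limit the expected shortfall and the expected excess at every level:
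$$\mathbb E[(y-X^u(t))^+]\le c_-(y),\qquad\mathbb E[(X^u(t)-y)^+]\le c_+(y),\qquad y\in\mathbb R .$$
These constraints define a convex target, and case (C) holds with $p=3$. Suppose that they fail initially but can be met at some time. Then the fastest policy is unique. It depends only on time and the current surplus, and it uses only the rates $u_{\min}$ and $u_{\max}$.

## 7 Conclusion

For fully actuated drift control with additive noise, on a torus or under the superquadratic potentials of Section 2, the bang-bang property holds for every reachable closed target of laws. A strictly convex control set and a convex target give a unique optimal feedback. For Lipschitz drifts on $\mathbb R^m$, the tails of the target law can fix the terminal time, and the property fails.

The proof does not cover state-dependent or controlled volatility, as in the portfolio model of [21], or targets that accumulate along the path. For state-dependent volatility, the missing step is a version of Section 3 with variable leading coefficients.

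## References

[1] J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, *J. Eur. Math. Soc.* 16 (2014).

[2] N. Burq, I. Moyano, Propagation of smallness and control for heat equations, *J. Eur. Math. Soc.* 25 (2023).

[3] S. Daudin, Optimal control of the Fokker–Planck equation under state constraints in the Wasserstein space, arXiv:2109.14978.

[4] M. Duprez, P. Lissy, Bilinear local controllability to the trajectories of the Fokker–Planck equation with a localized control, arXiv:1909.02831.

[5] K. Elamvazhuthi, H. Kuiper, S. Berman, Controllability to equilibria of the 1-D Fokker–Planck equation with zero-flux boundary condition, arXiv:1703.07306.

[6] L. Escauriaza, F. J. Fernández, S. Vessella, Doubling properties of caloric functions, *Appl. Anal.* 85 (2006).

[7] L. Escauriaza, S. Montaner, C. Zhang, Analyticity of solutions to parabolic evolutions and applications, *SIAM J. Math. Anal.* 49 (2017).

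[8] H. O. Fattorini, Time-optimal control of solutions of operational differential equations, *SIAM J. Control* 2 (1964).

[9] O. Kavian, G. Kerkyacharian, B. Roynette, Quelques remarques sur l'ultracontractivité, *J. Funct. Anal.* 111 (1993).

[10] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.

[11] J. P. LaSalle, The time optimal control problem, in *Contributions to the Theory of Nonlinear Oscillations V*, Princeton University Press, 1960.

[12] A. Logunov, E. Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, *Proc. ICM 2018*.

[13] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010).

[14] V. J. Mizel, T. I. Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation, *SIAM J. Control Optim.* 35 (1997).

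[15] K. D. Phung, G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, *J. Eur. Math. Soc.* 15 (2013).

[16] C.-C. Poon, Unique continuation for parabolic equations, *Comm. Partial Differential Equations* 21 (1996).

[17] A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, *Math. USSR-Sb.* 39 (1981).

[18] G. Wang, $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem, *SIAM J. Control Optim.* 47 (2008).

[19] Y. Wang, Equivalence between time and norm optimal control problems of stochastic differential equations, arXiv:2606.08219.

[20] S. Yang, A varying terminal time structure for stochastic optimal control under constrained condition, *Internat. J. Robust Nonlinear Control* 30 (2020).

[21] S. Yang, Minimum-time stochastic optimal control problems under mean constraints and application to portfolio investment, arXiv:2510.07765.
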